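\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\bX}{\mathbf{X}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\title{Limits of Parameter Estimation from a Single Recurrent Tumor with an Unknown Cell-Cycle Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leder, Sun, Wang and Zhang showed that one snapshot of a recurrent tumor yields consistent estimators of two growth rates, the resistant birth rate and the mutation rate, provided that cell lifetimes are exponential and sensitive cells persist until recurrence. We study how far this extends when the lifetime law of resistant cells is unknown. If sensitive cells persist, and the lifetime satisfies an exponential moment bound whose exponent is the decay rate of the sensitive population, we give explicit consistent estimators of all four rates. The exponent is sharp: if it is lowered by any fixed factor, no estimator of the birth rate is consistent on the resulting class. The obstruction is an explicit family of Bellman--Harris processes that reproduce exactly the limiting clone size law of the Markov model. For sufficiently rare mutations, they also match the complete data at recurrence asymptotically in total variation. For example, let the initial burden be $n$, let the mutation rate be $n^{-\alpha}$ with $1/2<\alpha<1$, and let sensitive cells decline faster than resistant cells grow. Then a Markov tumor is asymptotically indistinguishable from one whose resistant cells never die and divide at a rate that is constant in age up to $O(1/\log n)$.
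\end{abstract}

\section{Introduction}

Tumors that shrink under treatment often return, and the returning tumor can contain many resistant clones, each founded by a separate mutation. The sizes of these clones are a record of the treatment period. One would like to read from this record both the net growth rate of resistant cells and their birth rate. The ratio of the two is the chance that a new resistant cell establishes a clone, so it also determines the mutation rate needed to explain the clones that are seen.

Branching processes are a standard tool for this problem. Foo and Leder \cite{FL} analyzed the timing of recurrence in a two-type model, and Leder and Wang \cite{LW} studied the expected clonal diversity. Leder, Sun, Wang and Zhang \cite{LSWZ} then showed that a single tumor suffices for inference. From the recurrence time, the number of remaining sensitive cells, the number of clones and Simpson's Index, they built consistent estimators of both growth rates, the resistant birth rate and the mutation rate. Leder, Wang and Zhang \cite{LWZ} later estimated growth rates and the mutation exponent in the presence of a carrying capacity and pre-existing resistance. These models are Markovian, so a newborn cell is as likely to divide as an old one.

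Real cell cycles are not exponential, and inference for age-dependent processes has its own literature. Ycart showed that, in Luria--Delbr\"uck experiments, the death probability is hard to estimate \cite{Y1} and a wrong lifetime law biases the estimates \cite{Y2}. Hoffmann and Olivier \cite{HO} estimate an age-dependent division rate from observed lifetimes, and Olay\'e and colleagues \cite{Ol} use fluctuations of population counts over time. Closest to our negative results, Chen and Hyrien \cite{CH} describe classes of age-dependent processes whose population sizes have identical distributions. The equivalence found here is of another kind. Our clones have different size distributions at a given age, and agree only asymptotically, after mixing over their unobserved founding times.

In this work, we keep the model and the sampling time of \cite{LSWZ}, but give resistant cells an unknown lifetime density. We obtain three results. First, if sensitive cells persist and the lifetime satisfies an exponential moment bound, all four rates can still be estimated (Theorem \ref{thm:est}). Second, we find exactly which ratios of the two growth rates are compatible with the limiting clone size law of a given Markov tumor, by constructing age-dependent \emph{twins} of that tumor (Theorem \ref{thm:twin}). Third, when the mutation exponent exceeds an explicit threshold, suitably matched twins generate asymptotically the same data, including the exact recurrence time and every clone size (Theorem \ref{thm:tv}). It follows that the exponent in our moment bound cannot be lowered for any estimator (Theorem \ref{thm:lower}).

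Section 2 gives the model and recalls the known estimators. Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Appendix.

\section{Model and Previous Results}

\subsection{Basic Model with Age-Dependent Resistant Cells}

The sensitive population $Z_0(t)$ is a birth-death process with $Z_0(0)=n$, birth rate $r_0$ and net growth rate $\lambda_0=-a<0$. The initial burden $n$ is known. At rate $n^{-\alpha}Z_0(t)$, where $0<\alpha<1$, a newborn resistant cell appears and founds a clone. This leaves $Z_0$ unchanged.

Each resistant cell lives for an independent time distributed as $T$, which has a density. Independently of everything else, it then divides in two with probability $p\in(1/2,1]$ and dies otherwise. The growth rate $\lambda_1$ solves $2p\,\EE e^{-\lambda_1T}=1$. We write
\[
\kappa=\frac{a}{\lambda_1},\qquad q=\frac{1-p}{p},\qquad b=\frac1{1-q},\qquad \beta=2b-1=\frac1{2p-1}.
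\]
A clone dies out with probability $q$. Divisions and deaths occur in the ratio $p:(1-p)$, so the long-run birth and death rates per cell are $r_1=b\lambda_1$ and $d_1=(b-1)\lambda_1$. If $T$ is exponential, its rate is $r_1+d_1=\beta\lambda_1$ and we recover the model of \cite{LSWZ}, which we call a \emph{Markov tumor}.

Let $Z(u)$ be the size of a clone of age $u$. We use the following standard facts \cite{AN,Ha,Ne}. The limit $W=\lim e^{-\lambda_1u}Z(u)$ exists almost surely and in $L^2$. It has all moments, it is almost surely positive on survival, and
\begin{equation}\label{eq:omega}
\omega:=\EE W=\frac{2p-1}{4p^2\lambda_1\EE[Te^{-\lambda_1T}]}.
\end{equation}
Let $W^+$ have the law of $W$ given $W>0$. The typical number of surviving clones and the typical recurrence time are
\begin{equation}\label{eq:Nzeta}
N=\frac{n^{1-\alpha}}{ab},\qquad \zeta_n=\frac1{\lambda_1}\log\frac{(\lambda_1+a)n^{\alpha}}{\omega}.
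\end{equation}
Note that $Ne^{\lambda_1\zeta_n}b\omega\kappa/(\kappa+1)=n$.

\subsection{Observable Data}

Let $\bX(t)$ be the multiset of sizes of the clones alive at time $t$, and let $Z_1(t)=|\bX(t)|$ be their sum. The recurrence time is $\gamma_n=\inf\{t:Z_1(t)\ge n\}$, which is finite with probability tending to one. The data are
\[
\mathcal D_n=\big(\gamma_n,\ Z_0(\gamma_n),\ \bX(\gamma_n)\big),
\]
and an estimator is a measurable function of $n$ and $\mathcal D_n$. We write $X_1,\dots,X_{I_n}$ for the observed clone sizes and $I_n[k]$ for the number of them that are at most $k$.

\subsection{Previous Results}

Sensitive cells persist until recurrence when $\alpha\kappa<1$. For Markov tumors in this range, Theorem 4 of \cite{LSWZ} gives the consistent estimators
\begin{equation}\label{eq:est}
\begin{aligned}
\hat\lambda_0&=\frac1{\gamma_n}\log\frac{Z_0(\gamma_n)}n,&
\hat r_1&=H_n\Big(1+\frac1{\hat\kappa}\Big)\frac{n\hat\lambda_1}{I_ne^{\hat\lambda_1\gamma_n}},\\
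\hat\lambda_1&=-\frac{\hat\lambda_0}{\hat\kappa},&
\hat\alpha&=1-\log_nI_n+\log_n\frac{\hat\lambda_1}{-\hat\lambda_0\hat r_1}.
\end{aligned}
\end{equation}
There $H_n=1$, and $\hat\kappa$ is a function of $I_n$ times Simpson's Index. (That paper counts immortal clones and shows that counting living clones makes a negligible difference.) The errors in $\hat\lambda_0$ and $\hat\lambda_1$ are polynomially small.

Both choices rely on $W^+$ being exponential. Moreover, $\gamma_n$ has order $\log n$, so the formula for $\hat r_1$ needs $\kappa$ to within $o(1/\log n)$. Our question is whether this precision survives when the lifetime law is unknown.

\section{Theoretical Results}

\subsection{Consistent Estimators for an Unknown Lifetime Law}

For $\theta>0$, consider the tail condition
\[
(\mathrm T_\theta)\qquad \EE e^{\theta aT}<\infty\quad\text{and}\quad 2(1-p)\,\EE e^{\theta aT}<1 .
\]
Informally, $(\mathrm T_1)$ says that small clones are small because they were founded late, rather than because they grew slowly. For a Markov tumor it is equivalent to $\kappa<1$.

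We estimate $\kappa$ as a tail index of the small clones, in the spirit of Hill \cite{Hi}, and correct for the shape of the cell cycle with a pairwise entropy. Put $\tilde\alpha=1-\log_nI_n$ and $x_n=I_n^{-\tilde\alpha/2}$, and define
\begin{align}
\hat\kappa&=\frac{1}{\log(1/x_n)}\log\frac{I_n[x_nn/I_n]}{I_n[x_n^2n/I_n]},\label{eq:kappahat}\\
H_n&=\frac1{nI_n}\sum_{i,j=1}^{I_n}\left[2X_i\log\Big(1+\frac{X_j}{X_i}\Big)+\frac{X_iX_j}{\hat\kappa(\hat\kappa+1)(X_i+X_j)}\right].\label{eq:H}
\end{align}
An estimator is set to $1$ whenever its formula is undefined.

\begin{theorem}[Consistency]\label{thm:est}
(a) For every lifetime density, $\tilde\alpha$ and $\tilde\alpha\log n/\gamma_n$ estimate $\alpha$ and $\lambda_1$ with errors $O_P(1/\log n)$.

(b) Assume $\alpha\kappa<1$ and $(\mathrm T_1)$, and use \eqref{eq:kappahat}--\eqref{eq:H} in \eqref{eq:est}. Then $\hat r_1\to r_1$ in probability, and the errors of $\hat\lambda_0$, $\hat\lambda_1$ and $\hat\alpha$ are $o_P(1/\log n)$. In particular, $n^{-\hat\alpha}/n^{-\alpha}\to1$ in probability.
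\end{theorem}
\begin{proof} See Section \ref{sec:est}. \end{proof}

The estimator $\tilde\alpha$ is the one used in \cite{LWZ}. We include part (a) because it matches a lower bound below.

\subsection{Twins of a Markov Tumor}

Let $U$ be uniform on $(0,1)$ and $\mathcal E$ standard exponential, with $U,\mathcal E,W^+$ independent. Founding times are asymptotically exponential with rate $a$, so the rescaled clone sizes have the limiting law of $W^+U^{1/\kappa}$. This agrees up to scale with the law for a Markov tumor with ratio $\eta$ exactly when
\begin{equation}\label{eq:twin}
W^+U^{1/\kappa}\overset d=w\,\xi\quad\text{for some }w>0,\qquad\text{where }\xi=\mathcal EU^{1/\eta}.
\end{equation}
We call $\eta$ the apparent ratio and $\kappa$ the true ratio. Put $c=\kappa-\eta$, $\sigma=\kappa+\eta$, and
\begin{gather}
S(s)=\sum_{j\ge0}\frac1{(\eta+j)(s+\eta+j+1)},\qquad \Psi(s)=(s+1)S(s),\nonumber\\
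\Phi_{\eta,\kappa}(s)=\frac\eta\kappa\,\frac{s+\eta}{s+\kappa}\left[s+1+2c\,\Psi(s)\frac{s+\sigma}{s+2\eta}\right].\label{eq:Phi}
\end{gather}
Call $(\eta,\kappa,b)\in(0,\infty)^2\times[1,\infty)$ \emph{admissible} if
\[
\text{(i) }\eta\le\kappa\le1,\qquad\text{or}\qquad\text{(ii) }\kappa\ge1\text{ and }b=1,\qquad\text{or}\qquad\text{(iii) }\kappa=\eta .
\]
Call it \emph{regular} if, in addition, $s=1$ is the only root of $\Phi_{\eta,\kappa}(s)=2$ with $\Re s\ge0$.

\begin{theorem}[Existence of twins]\label{thm:twin}
Given $\eta,\kappa>0$, some lifetime density and some $p$ satisfy \eqref{eq:twin} if and only if $\kappa\ge\min\{\eta,1\}$. Moreover, the following hold for admissible $(\eta,\kappa,b)$ and $\lambda_1>0$, with locally uniform bounds.

(a) The formula
\begin{equation}\label{eq:G}
\EE e^{-s\lambda_1T}=\frac{\beta}{\beta-1+\Phi_{\eta,\kappa}(s)}
\end{equation}
defines a lifetime law with bounded hazard rate and growth rate $\lambda_1$. It satisfies $(\mathrm T_\theta)$ whenever $\theta\kappa<\min\{\eta,1\}$. It satisfies \eqref{eq:twin} with
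\[
w=b\,\varpi(\eta,\kappa),\qquad \varpi(\eta,\kappa)=\frac{\kappa(\eta+1)}{\eta(\kappa+1)\Phi_{\eta,\kappa}'(1)}.
\]

(b) As $c\to0$, this law is within $O(|c|)$ in total variation of the exponential law with rate $\beta\lambda_1$. If $b=1$ and $\eta>1$, its hazard rate is $\lambda_1+O(|c|)$ uniformly in age.

(c) The triple is regular if $c\ge0$, and also if $|c|$ is small enough.
\end{theorem}
\begin{proof} See Section \ref{sec:twin}. \end{proof}

We call a tumor with lifetime law \eqref{eq:G} a \emph{twin tumor}. Its parameters are $(\alpha,r_0,a,\lambda_1,b,\eta)$. Markov tumors are the case $\eta=\kappa$, in which $\Phi_{\eta,\kappa}(s)=s+1$ and $\varpi=1$.

\subsection{Lower Bounds for All Estimators}

Equality of limiting laws does not by itself rule out estimation. The data contain polynomially many clones, and they are collected at a first passage time whose fine structure depends on the death rate. The next theorem shows that neither feature helps when mutations are rare enough.

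\begin{theorem}[Indistinguishability]\label{thm:tv}
Let $\mathcal K$ be a compact set of parameters of regular twin tumors on which
\begin{equation}\label{eq:alpha}
\alpha>\frac1{1+\min\{\eta,1\}}.
\end{equation}
For each $n$, take two tumors in $\mathcal K$ with the same $\eta$, $N$ and $\zeta_n$. Suppose that they have the same $(r_0,a)$, or that $\alpha\kappa>1$ on $\mathcal K$. Then the total variation distance between their laws of $\mathcal D_n$ tends to zero.
\end{theorem}
\begin{proof} See Section \ref{sec:tv}. \end{proof}

\begin{corollary}\label{cor}
Fix a Markov tumor with $\alpha>1/(1+\min\{\kappa,1\})$. In each case below there is a sequence of twin tumors, indexed by $n$, whose data are within $o(1)$ of its data in total variation.

(a) If $\kappa<1$, the birth rates of the twins can converge to any prescribed $r_1'>r_1$, with lifetime laws within $O(1/\log n)$ of exponential in total variation.

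(b) If $\kappa>1$, the twins can have no death of resistant cells, and a division hazard $\lambda_1+O(1/\log n)$ uniformly in age.

(c) If $\alpha\kappa>1$, the sensitive cells of the twins can have any prescribed growth rate $\lambda_0'<\lambda_0$.
\end{corollary}
\begin{proof} See Section \ref{sec:lower}. \end{proof}

The alternatives in Corollary \ref{cor} depend on $n$, whereas consistency in \cite{LSWZ} and in Theorem \ref{thm:est} concerns a fixed tumor. Our last result excludes consistency in that sense too. Fix $r_0$ and $\theta\in(0,1)$, and consider the twin tumors in the open set
\[
\Theta=\Big\{(\alpha,a,\lambda_1,b,\eta):\ b>1,\ \ \theta\kappa<\eta<\kappa<1,\ \ \frac1{1+\eta}<\alpha<1\Big\}.
\]
They all satisfy $\alpha\kappa<1$ and $(\mathrm T_\theta)$. They include lifetime laws arbitrarily close to exponential.

\begin{theorem}[Sharpness of the exponent]\label{thm:lower}
For any sequence of estimators, each of the statements
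\[
\hat r_1-r_1\xrightarrow{p}0,\qquad(\hat\lambda_1-\lambda_1)\log n\xrightarrow{p}0,\qquad(\hat\alpha-\alpha)\log n\xrightarrow{p}0
\]
fails at Lebesgue-almost every point of $\Theta$.
\end{theorem}
\begin{proof} See Section \ref{sec:lower}. \end{proof}

Thus $(\mathrm T_1)$ in Theorem \ref{thm:est}(b) cannot be replaced by $(\mathrm T_\theta)$ for any $\theta<1$, whatever estimators are used. The rate in Theorem \ref{thm:est}(a) is also optimal on the class of all lifetime densities.

\section{Summary and Discussion}

A single recurrent tumor can reveal the birth rate and mutation rate without a parametric model of the cell cycle, if sensitive cells persist and $(\mathrm T_1)$ holds. If the exponent in that condition is lowered, the birth rate cannot be estimated consistently, and the mutation rate cannot be estimated with vanishing relative error. The best rate for $\lambda_1$ then drops from a power of $n$, as in the Markov model, to $1/\log n$. Corollary \ref{cor} also limits model checking: in its range, a goodness-of-fit test of the Markov model has asymptotically the same rejection probability on a Markov tumor as on its twins.

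Several questions remain. Theorem \ref{thm:est}(b) is pointwise and gives no rate for $\hat r_1$, and we have not studied its finite-sample behavior. Its exponent is sharp, but we do not claim that $(\mathrm T_1)$ describes the largest class on which estimation is possible. The lower bounds require \eqref{eq:alpha}, which in particular excludes clones of bounded size at recurrence. For more frequent mutations such clones may carry further information. Corollary \ref{cor} does not cover $\kappa=1$. Finally, we assumed that a cell's fate is independent of its lifetime. The lower bounds carry over to any larger model, but the estimators may not.

\section{Appendix}

We write $\lambda=\lambda_1$, $\zeta=\zeta_n$ and $\gamma=\gamma_n$. The letters $C$ and $c_0$ denote positive constants that may change from line to line.

\subsection{Preliminary Results}

Poisson processes with intensities $\nu,\nu'$ have Hellinger affinity $\exp(-\frac12\|\sqrt\nu-\sqrt{\nu'}\|_2^2)$. Their laws therefore satisfy
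\begin{equation}\label{eq:hell}
d_{TV}(\Pi_\nu,\Pi_{\nu'})\le\|\sqrt\nu-\sqrt{\nu'}\|_2 .
\end{equation}

\begin{lemma}\label{lem:pois}
Replace the founding times by a Poisson process of intensity $abNe^{-as}$ that is independent of $Z_0$. This changes the joint law of $Z_0$ and all clones by $o(1)$ in total variation, uniformly on compact parameter sets.
\end{lemma}
\begin{proof}
Given $Z_0$, the founding times are Poisson with intensity $n^{-\alpha}Z_0(s)$. With $z=ne^{-as}$ we have $\var Z_0(s)\le Cz$, so $\EE(\sqrt{Z_0(s)}-\sqrt z)^2\le\min\{C,2z\}$. By \eqref{eq:hell} and Jensen's inequality, the distance is at most $C(n^{-\alpha}\log n)^{1/2}$.
\end{proof}

From now on we make this replacement. The immortal clones are then Poisson in number with mean $N$, and their founding times are independent exponentials with rate $a$.

The successive divisions and deaths are the steps of a simple random walk with upward probability $p$. Hence, for integers $j\ge1$,
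\begin{equation}\label{eq:nodrop}
\PP\big(\gamma<\infty,\ \inf_{t\ge\gamma}Z_1(t)\le n-j\big)\le q^j .
\end{equation}

We also use the classical decomposition into immortal and doomed lines \cite{AN}. A cell with an infinite line of descent has exactly one such daughter with probability $2pq=2(1-p)=1-1/\beta$, and otherwise has two. Given survival, the number $Z^+\le Z$ of such cells is therefore a binary Bellman--Harris process without deaths. Its lifetime $T^+$ is a sum of a geometric number of copies of $T$, with mean number $\beta$. Consequently
\begin{gather}
\Phi(s):=\frac1{\EE e^{-s\lambda T^+}}=1+\beta\Big(\frac1{\EE e^{-s\lambda T}}-1\Big),\label{eq:skel}\\
W^+\overset d=e^{-\lambda T^+}(W_1^++W_2^+),\label{eq:fix}
\end{gather}
with independent variables on the right of \eqref{eq:fix}. We have $\Phi(1)=2$, and $\Phi'(1)=1/\omega$ by \eqref{eq:omega}. Summing a geometric series shows that $(\mathrm T_\theta)$ is equivalent to $\EE e^{\theta aT^+}<\infty$.

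\subsection{Proof of Theorem \ref{thm:est}}\label{sec:est}

\paragraph{Step 1: recurrence time and number of clones.}
For fixed real $\delta$, Campbell's formula gives $\EE Z_1(\zeta+\delta)\sim ne^{\lambda\delta}$ and $\var Z_1(\zeta+\delta)=O(n^{1+\alpha})$. Chebyshev's inequality and \eqref{eq:nodrop} yield $\gamma-\zeta\to0$ in probability.

Let $\tau$ be the extinction age of a clone. The expected number of doomed clones alive at some time after $\zeta-1$ is
\begin{equation}\label{eq:doomed}
bN\,\EE\big[\min\{1,e^{-a(\zeta-1-\tau)}\};\,W=0\big]=o(N).
\end{equation}
The expected number of clones founded after $\zeta-1$ is also $o(N)$. Hence $I_n/N\to1$ in probability. Part (a) now follows from \eqref{eq:Nzeta}.

\paragraph{Step 2: two consequences of $(\mathrm T_1)$.}
If $p<1$, then conditionally on extinction cells divide with probability $1-p$. Bounding $e^{a\tau}$ by a sum over all cells gives
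\[
\EE[e^{a\tau}\mid W=0]\le\sum_{j\ge0}(2-2p)^j(\EE e^{aT})^{j+1}<\infty .
\]
So \eqref{eq:doomed} is $O(Ne^{-a\zeta})$.

On survival, let $L=\sup_{u\ge0}(u-\lambda^{-1}\log Z^+(u))$. It is finite, since $e^{-\lambda u}Z^+(u)$ has a positive limit. Splitting at the first branching gives $L\le T^++\min\{L_1,L_2\}$, where $L_1,L_2$ are independent copies of $L$. Thus
\[
\EE e^{a(L\wedge j)}\le\EE e^{aT^+}\big(e^{ax}+\PP(L>x)\,\EE e^{a(L\wedge j)}\big).
\]
Choose $x$ with $\PP(L>x)\EE e^{aT^+}\le1/2$ and let $j\to\infty$. This gives $\EE e^{aL}<\infty$.

\paragraph{Step 3: small clones.}
For an immortal clone, put $\tau_k^-=\inf\{u:Z(u)>k\}$ and $\tau_k^+=\sup\{u:Z(u)\le k\}$. As $k\to\infty$, $k^{-\kappa}e^{a\tau_k^\pm}\to W^{-\kappa}$ almost surely, and these variables are bounded by $e^{aL}$. Let $k=k_n\to\infty$ be deterministic with $k=o(n^\alpha)$, and suppose that
\[
v_k:=Nk^\kappa e^{-a\zeta}\,\EE (W^+)^{-\kappa}\to\infty .
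\]
Work on $\{|\gamma-\zeta|\le\delta\}$, with $\delta<1$. An immortal clone founded at time $s$ is counted in $I_n[k]$ if $\zeta+\delta-\tau_k^-<s\le\zeta-\delta$. It is counted only if $s\ge\zeta-\delta-\tau_k^+$. The numbers of clones satisfying these two conditions are Poisson. By Fatou's lemma the first mean is at least $(e^{-a\delta}-o(1))v_k$. By dominated convergence the second is at most $(e^{a\delta}+o(1))v_k$. Doomed clones contribute $o_P(v_k)$ by Step 2. Hence $I_n[k]/v_k\to1$ in probability.

Since $I_n/N\to1$, the two thresholds in \eqref{eq:kappahat} are within a factor $1+o_P(1)$ of deterministic sequences of order $n^{\alpha-j\alpha(1-\alpha)/2}$, $j=1,2$. The smaller has order $n^{\alpha^2}$, and its $v_k$ has order $n^{(1-\alpha)(1-\alpha\kappa)}\to\infty$. By monotonicity of $I_n[\cdot]$, the ratio of counts in \eqref{eq:kappahat} is $x_n^{-\kappa}(1+o_P(1))$. Therefore $\hat\kappa=\kappa+o_P(1/\log n)$.

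\paragraph{Step 4: the correction factor.}
For each $\delta>0$, only $o_P(N)$ immortal clones are founded after $\zeta/3$ or have $\sup_{u\ge\zeta/3}|e^{-\lambda u}Z(u)-W|>\delta$. By Step 1 and the law of large numbers, the empirical law of the $e^{-\lambda\gamma}X_i$ converges weakly in probability to that of $Y=W^+U^{1/\kappa}$. Its mean $ne^{-\lambda\gamma}/I_n$ converges to $b\omega\kappa/(\kappa+1)=\EE Y$. Averages over pairs therefore converge for every continuous kernel of linear growth. With $f(x,y)=(x+y)\log(x+y)-x\log x-y\log y$, we get
\begin{equation}\label{eq:Hlim}
H_n\xrightarrow{p}\frac1{\EE Y}\,\EE\Big[f(Y_1,Y_2)+\frac{Y_1Y_2}{\kappa(\kappa+1)(Y_1+Y_2)}\Big].
\end{equation}

Integrate the mixed derivative of $u^\kappa v^\kappa f(uW_1^+,vW_2^+)$ over $[0,1]^2$. Since $xf_x+yf_y=f$ and $f_{xy}=1/(x+y)$, this gives
\[
\EE f(W_1^+,W_2^+)=\EE\Big[\Big(1+\frac1\kappa\Big)f(Y_1,Y_2)+\frac{Y_1Y_2}{\kappa^2(Y_1+Y_2)}\Big].
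\]
The limit in \eqref{eq:Hlim} is thus $\EE f(W_1^+,W_2^+)/\EE W^+$. Computing $\EE[W^+\log W^+]$ from \eqref{eq:fix} shows that this ratio is $4\EE[\lambda T^+e^{-\lambda T^+}]=\Phi'(1)=1/\omega$.

\paragraph{Step 5: conclusion.}
Doob's inequality gives $\EE\sup_{t\le\zeta+1}|e^{at}Z_0(t)/n-1|^2\le Cn^{\alpha\kappa-1}\to0$. So $\hat\lambda_0$ has error $o_P(1/\log n)$, and by Step 3 so does $\hat\lambda_1$. It follows that $e^{\hat\lambda_1\gamma}/e^{\lambda\zeta}\to1$. Since $(1+1/\kappa)n\lambda/(Ne^{\lambda\zeta})=r_1\omega$, Step 4 gives $\hat r_1\to r_1$. Finally, $n^{-\hat\alpha}=(1+o_P(1))abN/n=(1+o_P(1))n^{-\alpha}$. \qed

\subsection{Proof of Theorem \ref{thm:twin}}\label{sec:twin}

The moment $\EE\xi^{-x}$ is finite for $0<x<\min\{\eta,1\}$. The left side of \eqref{eq:twin} has an infinite moment of order $-\kappa$, because $\EE U^{-1}=\infty$. This proves necessity. Every pair with $\kappa\ge\min\{\eta,1\}$ is admissible with $b=1$, so it remains to prove (a)--(c).

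Write $\Phi=\Phi_{\eta,\kappa}$. This agrees with \eqref{eq:skel} once \eqref{eq:G} is known to define a law. We have
\[
\Psi(s)=\sum_{j\ge0}\Big(\frac1{\eta+j}-\frac1{s+\eta+j+1}\Big),
\]
so $\Psi(j)=\sum_{i=0}^j(\eta+i)^{-1}$ for integers $j\ge0$. Also $\Psi(s)=O(\log(2+|s|))$ for $\Re s\ge-1$. Put $m_j=\frac\eta\kappa(1+\frac c{\eta+j})$. Partial fractions give
\begin{equation}\label{eq:conv}
\sum_{i=0}^jm_im_{j-i}=\frac{\eta^2}{\kappa^2}\Big[j+1+2c\Psi(j)+\frac{2c^2\Psi(j)}{j+2\eta}\Big]=\Phi(j)m_j .
\end{equation}
As $m_0=1$, it follows that $\Phi(0)=1$ and $\Phi(1)=2$.

\begin{lemma}\label{lem:cm}
For admissible parameters, \eqref{eq:G} is the Laplace transform of a probability law with bounded hazard rate.
\end{lemma}
\begin{proof}
We use standard facts on completely monotone (CM) and Bernstein functions \cite{SSV}. Let $B$ be Bernstein, with $B(0)=1$ and drift $\delta=\lim_{s\to\infty}B(s)/s>0$. Then $1/B$ is the transform of a probability law $G$, and $(B-1)/s-\delta$ is CM. Hence $(1-1/B)/s-\delta/B$ is CM. This says that $\delta\,G(dt)\le G(t,\infty)\,dt$, so $G$ has hazard rate at most $1/\delta$. A hazard bound is preserved under convolution with any law on $[0,\infty)$.

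The case $\kappa=\eta$ is immediate. There are three others.

\emph{Case $\eta<\kappa\le1$.} Rearranging \eqref{eq:Phi},
\[
\frac\kappa\eta\Phi(s)=s+1+2c\Psi(s)-c\,\frac{s+1}{s+\kappa}\Big(1+\frac{2\eta cS(s)}{s+2\eta}\Big).
\]
Here $\Psi$ is Bernstein and the subtracted term is CM. So $\Phi$ is Bernstein with drift $\eta/\kappa$, and we may take $B=1+(\Phi-1)/\beta$.

\emph{Case $\kappa\ge1$, $\kappa>\eta$, $b=1$.} We have
\begin{equation}\label{eq:F}
\frac1{\Phi(s)}=\frac\kappa\eta\Big(1+\frac{\eta c}{(s+\eta)(s+\sigma)}\Big)\frac1{F(s)},\qquad F(s)=s+1-c+\frac{c(\sigma-1)}{s+\sigma}+2c\Psi(s).
\end{equation}
The factor in parentheses is CM, $F(0)>0$, and
\[
F'(s)=1+c\int_0^\infty te^{-(s+\sigma)t}\Big[\frac{2e^{\kappa t}}{e^t-1}-(\sigma-1)\Big]dt .
\]
The bracket is positive, since $e^{\kappa t}\ge\kappa(e^t-1)$ by Bernoulli's inequality and $\sigma\le2\kappa$. So $F$ is Bernstein with drift $1$.

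\emph{Case $1\le\kappa<\eta$, $b=1$.} With $d=\eta-\kappa$,
\[
\frac1{\Phi(s)}=\frac\kappa\eta\cdot\frac1{s+\eta}\cdot\frac{s+\kappa}{s+1}\cdot\frac{s+2\eta}{s+2\kappa}\cdot\frac1{1-2dJ(s)},\qquad J(s)=\frac{(s+\sigma)S(s)-1}{s+2\kappa}.
\]
The rational factors are CM, and $1/(s+\eta)$ supplies the hazard bound. Since $2dJ(0)=d/\eta<1$, a geometric series reduces the claim to showing that $J$ is CM.

Put $K=\eta-1>0$, $\ell=\kappa-1\ge0$, and
\begin{equation}\label{eq:f}
f(t)=\sum_{j\ge0}\frac{e^{-(K+j)t}}{\eta+j}=e^t\int_t^\infty\frac{e^{-Ku}}{e^u-1}\,du=e^{-Kt}\int_0^\infty\frac{e^{-\eta v}}{1-e^{-t-v}}\,dv .
\end{equation}
Then $S(s)=\int_0^\infty e^{-(s+2)t}f(t)\,dt$. Hence $J(s)=\int_0^\infty e^{-(s+2\kappa)t}A(t)\,dt$, where
\[
A(t)=e^{2\ell t}f(t)+(K-\ell)\int_0^te^{2\ell u}f(u)\,du-1=\sum_{m\ge0}\frac{(2\ell)^m}{m!}A_m(t),
\]
with $A_0=f+K\int_0^tf-1$ and
\[
A_m(t)=t^mf(t)+\int_0^t\Big(Ku^m-\frac m2u^{m-1}\Big)f(u)\,du\qquad(m\ge1).
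\]
We show that every $A_m$ is nonnegative. The series in \eqref{eq:f} gives $A_0'=f'+Kf\le0$ and $A_0(\infty)=0$, so $A_0\ge0$. For $m\ge2$ we have $A_m(0+)=0$ and
\[
A_m'=t^{m-1}\Big(\frac m2f+tf'+Ktf\Big)\ge t^{m-1}e^{-Kt}\big(te^{Kt}f\big)'\ge0,
\]
because $t/(1-e^{-t-v})$ increases in $t$.

For $m=1$, integrate by parts using the middle expression in \eqref{eq:f}, and use $\int_0^uve^v\,dv\ge\frac u2(e^u-1)$. This gives
\begin{align*}
\int_0^tf(u)\,du&=(1-e^{-t})f(t)+\int_0^te^{-Ku}\,du,\\
\int_0^tuf(u)\,du&\ge\frac t2(1-e^{-t})f(t)+\frac12\int_0^tue^{-Ku}\,du .
\end{align*}
The first line shows that $A_0=f+K(1-e^{-t})f-e^{-Kt}$. Since $K\int_0^tue^{-Ku}du=\int_0^te^{-Ku}du-te^{-Kt}$, we conclude that
\[
A_1(t)\ge\frac t2A_0(t)+\frac12(t-1+e^{-t})f(t)\ge0.\qedhere
\]
\end{proof}

\paragraph{Part (a).}
The identity $\Phi(1)=2$ says that the growth rate is $\lambda$. By \eqref{eq:fix}, the numbers $\mu_j=\EE(W^+)^j/j!$ satisfy $\Phi(j)\mu_j=\sum_{i=0}^j\mu_i\mu_{j-i}$. Since $\Phi(j)>2$ for $j\ge2$, they are determined by $\mu_1=b/\Phi'(1)$. By \eqref{eq:conv}, $\mu_j=w^jm_j$ with $w=\mu_1/m_1=b\varpi$. Thus
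\[
\EE(W^+U^{1/\kappa})^j=j!\,w^j\frac{\eta}{\eta+j}=\EE(w\xi)^j .
\]
These moments determine the law, which proves \eqref{eq:twin}. For $0<x<\min\{\eta,1\}$, \eqref{eq:twin} gives $\EE(W^+)^{-x}<\infty$, and then \eqref{eq:fix} gives $\EE e^{x\lambda T^+}<\infty$. Taking $x=\theta\kappa$ proves $(\mathrm T_\theta)$.

\paragraph{Part (b).}
Take $\lambda=1$ and $\delta=\frac12\min\{1,\eta,\kappa\}$. By \eqref{eq:Phi},
\begin{equation}\label{eq:close}
|\Phi(s)-s-1|\le C|c|(1+|s|),\qquad\Re s\ge-\delta .
\end{equation}
For small $|c|$, the difference between \eqref{eq:G} and $\beta/(\beta+s)$ is therefore analytic on this half-plane and at most $C|c|/(1+|s|)$. By the Paley--Wiener and Plancherel theorems, $e^{\delta t}$ times the difference of the densities has $L^2$ norm $O(|c|)$. Cauchy--Schwarz gives the $L^1$ bound.

Now let $b=1$ and $\eta>1$. Consider the convolution algebra of signed measures on $[0,\infty)$ with norm $\int e^t|m|(dt)$. The functions $S(s)$, $1/(s+\eta)$ and $1/(s+2\eta)$ are transforms of its elements. So
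\[
\frac{s+1}{\Phi(s)}=\frac\kappa\eta\Big(1+\frac c{s+\eta}\Big)\Big[1+2cS(s)\Big(1+\frac c{s+2\eta}\Big)\Big]^{-1}
\]
is the transform of a measure $m$ within $O(|c|)$ of the unit mass at $0$. The lifetime density is $e^{-t}\int_{[0,t]}e^um(du)=e^{-t}(1+O(|c|))$ uniformly in $t$. The hazard estimate follows.

\paragraph{Part (c).}
For small $|c|$, use \eqref{eq:close} and Rouch\'e's theorem to compare $\Phi-2$ with $s-1$. Now let $c>0$. The algebraic identity \eqref{eq:F} holds for all $\eta,\kappa$. For $\Re s\ge0$ and $\Im s>0$,
\[
\frac{\Im F(s)}{\Im s}=1+\frac c{|s+\sigma|^2}\Big(2\sum_{j\ge1}\frac{|s+\sigma|^2}{|s+\eta+j|^2}-(\sigma-1)\Big).
\]
The sum is positive, and it is at least $\int_{\eta+1}^\infty\min\{1,\sigma^2/x^2\}\,dx\ge2\sigma-\eta-1\ge\sigma-1$. So $\Im F(s)>0$. The factor in parentheses in \eqref{eq:F} has negative imaginary part, and hence $\Phi(s)\ne2$. Conjugation handles $\Im s<0$, and $\Phi$ is strictly increasing on $[0,\infty)$. \qed

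\subsection{Proof of Theorem \ref{thm:tv}}\label{sec:tv}

All estimates in this section are uniform over $\mathcal K$. A quantity is \emph{negligible} if it is $O(n^{-j})$ for every $j$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. Put
\[
M=we^{\lambda\zeta}=\frac{(\eta+1)n}{\eta N}\asymp n^\alpha,\qquad M_t=Me^{\lambda(t-\zeta)}.
\]
By \eqref{eq:alpha} and compactness, we can fix $\epsilon>0$ such that $\rho=\min\{\eta,1\}-\epsilon$ satisfies $1-\alpha+4\epsilon<\alpha\rho$. Then
\begin{equation}\label{eq:small}
n^{3\epsilon}NM^{-\rho}\to0,\qquad\EE\xi^{-\rho}\le C .
\end{equation}

We first control one clone, then the expected number of clones of each size, and finally the first passage. Let $h$ be the hazard rate of $T$, and let $\Lambda(u)$ be the sum of $h(\text{age})$ over the cells of a clone of age $u$. Thus $\Lambda\le CZ$.

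\begin{lemma}\label{lem:clone}
Measure time so that $\lambda=1$. Then $\EE Z(u)=\omega e^u+O(1+u)$ and $\EE Z(u)^2\le Ce^{2u}$ for $u\ge0$. For each $u\le C\log n$, w.o.p.,
\begin{equation}\label{eq:conc}
|Z(u)-We^u|+|\Lambda(u)-\beta Z(u)|\le n^\epsilon\sqrt{Z(u)} ,
\end{equation}
and the probability bound is uniform in $u$.
\end{lemma}
\begin{proof}
If $g$ is the lifetime density, then $\EE\Lambda=\sum_{j\ge1}(2p)^{j-1}g^{*j}$ has Laplace transform $\beta/(\Phi-2)$. On $\Re s\ge0$ we have $\Phi(s)=\eta s/\kappa+O(\log(2+|s|))$. By regularity and compactness,
\[
\frac1{\Phi(s)-2}-\frac\omega{s-1}-\frac{\kappa/\eta-\omega}{s+1}
\]
is analytic there and is $O(\log(2+|s|)/(1+|s|)^2)$. Inversion along the imaginary axis gives $\EE\Lambda(u)=\beta\omega e^u+O(1)$. This holds for every $u$, since $g$ is bounded and $\EE\Lambda-g$ is continuous. The moment bounds follow from
\begin{align*}
\EE Z(u)&=1+\beta^{-1}\int_0^u\EE\Lambda(v)\,dv,\\
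\EE[Z(u)(Z(u)-1)]&=2p\int_0^u(\EE Z(u-v))^2\,\EE\Lambda(v)\,dv .
\end{align*}

For \eqref{eq:conc} we use a decomposition along the coming generation, as in Nerman \cite{Ne}. Let $(V,\chi,\vartheta)$ be $(Z,1,1)$ or $(\Lambda,h,\beta)$, with $V=0$ at negative times. Put $\Delta(v)=\EE V(v)-\vartheta\omega e^v$, so that $|\Delta(v)|\le C(1+v_+)$. A cell $x$ has birth time $t_x$, lifetime $T_x$, division indicator $\iota_x$, and limit $W_x$ for the subtree it founds. For $t_x\le u$, set
\[
D_x=\chi(u-t_x)1_{\{T_x>u-t_x\}}+2\iota_x\Delta(u-t_x-T_x)-\Delta(u-t_x).
\]
Let $\mathcal C$ be the set of daughters of cells alive at $u$. Telescoping, and using $We^u=\sum_{y\in\mathcal C}e^{u-t_y}W_y$, we obtain
\[
V(u)-\vartheta We^u=\Delta(u)+\sum_{t_x\le u}D_x-\vartheta\sum_{y\in\mathcal C}e^{u-t_y}(W_y-\omega).
\]

List the cells in order of birth. By the renewal equation, the $D_x$ are martingale differences, and they are bounded by $C\log n$. By Azuma's inequality and a union bound, w.o.p.\ the $j$th partial sum is at most $n^{\epsilon/4}\sqrt{j\log(j+1)}$ in absolute value for every $j$. The successive values of $Z$ follow a random walk with drift $2p-1$, so w.o.p.\ at most $C(Z(u)+n^{\epsilon/4})$ cells are born by time $u$. Also $\log(1+Z(u))\le\log^2n$ w.o.p., by Markov's inequality.

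Given the lives of these cells, the last sum has at most $2Z(u)$ independent centered terms with bounded moments of every order. By the Marcinkiewicz--Zygmund inequality, it is at most $n^{\epsilon/4}\sqrt{Z(u)}$ in absolute value w.o.p. This proves \eqref{eq:conc} when $Z(u)\ge1$. When $Z(u)=0$, both sides vanish.
\end{proof}

The multiset $\bX(t)$ is a Poisson process on $\mathbb N$. Let $\nu_k(t)$ be its intensity. The density of $\xi$ is the decreasing function $\varphi(x)=\eta\int_0^1v^{\eta-2}e^{-x/v}dv$. It satisfies $\varphi(x)\ge c_0e^{-x}/(1+x)$ and $x\varphi'=(\eta-1)\varphi-\eta e^{-x}$. Hence
\begin{equation}\label{eq:logphi}
|x\varphi'(x)|\le C(1+x)\varphi(x).
\end{equation}
Define $\nu_k^*(t)=NM_t^{-1}\varphi(k/M_t)$ and $\mathcal B=\{k:n^{3\epsilon}\le k\le3M\log n\}$.

\begin{lemma}\label{lem:llt}
Uniformly for $|t-\zeta|\le1/\log n$,
\begin{gather}
|\nu_k-\nu_k^*|\le Cn^\epsilon(\log n)k^{-1/2}\nu_k^*\qquad\text{for }\tfrac12n^{3\epsilon}\le k\le4M\log n,\label{eq:llt}\\
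\sum_{k\notin\mathcal B}\nu_k\to0,\qquad\sum_{k\in\mathcal B}\big(\sqrt{\nu_k}-\sqrt{\nu_k^*}\big)^2\to0 .\label{eq:llt2}
\end{gather}
\end{lemma}
\begin{proof}
Take $\lambda=1$ and put $\mathcal L[f]=\kappa bN\int_{-\infty}^te^{-\kappa(t-u)}f(u)\,du$. Then $\nu_k=\mathcal L[\PP(Z(u)=k)]$. By \eqref{eq:twin}, for Borel $B\subset(0,\infty)$,
\begin{equation}\label{eq:mix}
\mathcal L[\PP(We^u\in B)]=N\,\PP(M_t\xi\in B).
\end{equation}
Differentiating in $t$ with $B=(x,\infty)$ gives
\begin{equation}\label{eq:flux1}
\kappa bN\,\PP(We^t>x)-\kappa\mathcal L[\PP(We^u>x)]=N\frac x{M_t}\varphi\Big(\frac x{M_t}\Big).
\end{equation}

There is a discrete analogue. For $k\ge1$, put $f_k(u)=p\,\EE[\Lambda(u);Z(u)=k]$. The forward equation reads $\frac d{du}\PP(Z(u)>k)=f_k-qf_{k+1}$. Let $\Gamma$ be independent, with $\PP(\Gamma=j)=(1-q)q^j$ for $j\ge0$. Telescoping gives
\[
\frac d{du}\PP(Z(u)-\Gamma>k)=(1-q)f_k=\beta^{-1}\EE[\Lambda(u);Z(u)=k].
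\]
The probability on the left vanishes for $u\le0$. Integration by parts yields
\begin{equation}\label{eq:flux2}
\kappa bN\,\PP(Z(t)-\Gamma>k)-\kappa\mathcal L[\PP(Z(u)-\Gamma>k)]=\beta^{-1}\mathcal L\big[\EE[\Lambda(u);Z(u)=k]\big].
\end{equation}

Let $k$ be in the range of \eqref{eq:llt}. By \eqref{eq:conc}, the right side of \eqref{eq:flux2} is $k\nu_k+O(n^\epsilon\sqrt k\,\nu_k)$ plus a negligible term. Put $B_k=[k-3n^\epsilon\sqrt k,\,k+3n^\epsilon\sqrt k]$. If \eqref{eq:conc} holds and $\Gamma\le n^\epsilon$, the events $\{Z(u)-\Gamma>k\}$ and $\{We^u>k\}$ can differ only when $We^u\in B_k$. For $u<0$, both have negligible probability. Subtracting \eqref{eq:flux1} at $x=k$ from \eqref{eq:flux2}, we get, up to a negligible term,
\[
k|\nu_k-\nu_k^*|\le Cn^\epsilon\sqrt k\,\nu_k+\kappa bN\,\PP(We^t\in B_k)+\kappa N\,\PP(M_t\xi\in B_k).
\]
Differentiate \eqref{eq:flux1} in $x$ and use \eqref{eq:mix} and \eqref{eq:logphi}. This shows that the density of $We^t$ at $x>0$ is at most $C(1+x/M_t)$ times that of $M_t\xi$. By \eqref{eq:logphi}, the latter varies by a bounded factor on $B_k$. So the last two terms are at most $Cn^\epsilon\sqrt k\,(\log n)\nu_k^*$. Since $\nu_k^*\ge n^{-C}$ and $n^\epsilon k^{-1/2}\to0$, \eqref{eq:llt} follows.

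A living clone survives with conditional probability at least $1/b$. Hence \eqref{eq:conc} and \eqref{eq:mix} give, up to a negligible term,
\[
\sum_{k\notin\mathcal B}\nu_k\le bN\,\PP(M_t\xi\le2n^{3\epsilon})+N\,\PP(M_t\xi>2M\log n).
\]
This tends to zero by \eqref{eq:small} and $\PP(\xi>x)\le e^{-x}$. Finally, by \eqref{eq:llt} and monotonicity of $\varphi$, the second sum in \eqref{eq:llt2} is at most
\[
Cn^{3\epsilon}\sum_k\nu_k^*k^{-\rho}\le Cn^{3\epsilon}NM^{-\rho}\,\EE\xi^{-\rho}\to0 .\qedhere
\]
\end{proof}

Just before recurrence the total size is exactly $n-1$, so we must compare Poisson laws on a set of small probability.

\begin{lemma}\label{lem:slice}
Let $\nu,\nu'$ be finite intensities on $\mathbb N$ that are at least $c_0N/M$ on $[M,2M]$. For every integer $\ell$,
\[
\Pi_\nu(|y|=\ell)\le\frac C{M\sqrt N},\qquad\sum_{|y|=\ell}|\Pi_\nu(y)-\Pi_{\nu'}(y)|\le\frac{C\|\sqrt\nu-\sqrt{\nu'}\|_2}{M\sqrt N}.
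\]
\end{lemma}
\begin{proof}
For $|z|\le\pi$, the characteristic function of $|y|$ has modulus
\[
\exp\Big(-\sum_k\nu_k(1-\cos kz)\Big)\le\exp\big(-c_0N\min\{1,M^2z^2\}\big).
\]
Fourier inversion gives the first bound. For the second, superposition gives
\[
\Pi_\nu-\Pi_{\nu'}=(\Pi_{\nu/2}-\Pi_{\nu'/2})*(\Pi_{\nu/2}+\Pi_{\nu'/2}).
\]
Apply \eqref{eq:hell} to the first factor and the first bound to the second factor.
\end{proof}

\subsubsection*{Completion of the proof}

We compare each twin tumor with a Markov tumor without resistant cell death, marked by a superscript $\circ$. Its parameters are
\[
b^\circ=1,\qquad\lambda^\circ=\frac{\log M}\zeta,\qquad a^\circ=\eta\lambda^\circ,\qquad n^{1-\alpha^\circ}=a^\circ N .
\]
It has the same $(\eta,N,\zeta)$, and its resistant process depends only on these values. Since $\lambda^\circ-\lambda$ and $\alpha^\circ-\alpha$ are $O(1/\log n)$, the lemmas apply to it as well. We claim that, uniformly over measurable sets $E$,
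\begin{equation}\label{eq:goal}
\PP\big((\gamma,\bX(\gamma))\in E\big)\le\PP^\circ\big((\gamma,\bX(\gamma))\in E\big)+o(1).
\end{equation}

\paragraph{Step 1: localization.}
Fix $R,L\ge1$ and let $\mathcal W=[\zeta-R/\sqrt N,\ \zeta+R/\sqrt N]$. Constants $C$ below do not depend on $R$ or $L$, while $o(1)$ terms may. For $|t-\zeta|\le1$, Lemma \ref{lem:clone} gives
\begin{equation}\label{eq:Z1}
\EE Z_1(t)=ne^{\lambda(t-\zeta)}+O(N\log n),\qquad\var Z_1(t)\le Cn^2/N .
\end{equation}
As $\alpha>1/2$, we have $N\log n=o(n/\sqrt N)$. Chebyshev's inequality and \eqref{eq:nodrop} give $\PP(\gamma\notin\mathcal W)\le C/R^2+o(1)$. The expected number of clones founded after $\zeta-1$ is $O(NM^{-\kappa})=o(1)$, because $\kappa\ge\rho$. So we may assume that the jump at $\gamma$ is a division.

Let $\Pi_t$ be the Poisson law whose intensity is $\nu(t)$ restricted to $\mathcal B$. By \eqref{eq:llt}, Lemma \ref{lem:slice} applies to it. Since $n\asymp MN$,
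\begin{equation}\label{eq:mass}
n\int_{\mathcal W}\sup_\ell\Pi_t(|y|=\ell)\,dt\le CR .
\end{equation}

\paragraph{Step 2: the crossing intensity.}
Define
\[
\mathcal A_t=\{Z_1(s)\le Z_1(t)\text{ for all }s\in[t-L/n,t]\},\qquad Q_t(y)=\PP(\mathcal A_t\mid\bX(t)=y).
\]
Let $y^i$ be $y$ with its $i$th clone enlarged by one cell, and put
\[
g_t(y)=1_{\{|y|=n-1\}}\sum_iy_i1_E(t,y^i)\le n .
\]
Immediately before $\gamma$, the total size is $n-1$ and the event $\mathcal A$ holds. We apply the compensation formula to divisions made from such states.

The total division rate in such a state is at most $Cn$. Clones with sizes outside $\mathcal B$ are independent of the others and are present with probability $o(1)$. By \eqref{eq:mass}, states containing them contribute $o(1)$. By \eqref{eq:conc} and a union bound, for each $t$, w.o.p.\ every clone of size $k\in\mathcal B$ has division rate at most $(1+o(1))r_1k$. Here we used $p\beta\lambda=r_1$. Therefore
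\begin{equation}\label{eq:cross}
\PP\big((\gamma,\bX(\gamma))\in E\big)\le r_1\int_{\mathcal W}\sum_y\Pi_t(y)Q_t(y)g_t(y)\,dt+\frac C{R^2}+o(1).
\end{equation}

\paragraph{Step 3: $Q_t$ is nearly constant.}
Given $\bX(t)$, the histories of the living clones are independent, with laws depending only on their sizes. They are also independent of the extinct clones. A clone that does not jump in $[t-L/n,t]$ has no effect on $\mathcal A_t$. So adding a clone of size $k\in\mathcal B$ changes $Q_t$ by at most the conditional probability $\pi_k$ that it jumps in this interval. Counting jumps into size $k$ gives
\[
\pi_k\nu_k(t)\le Ck\int_{t-L/n}^t\big(\nu_{k-1}(s)+\nu_{k+1}(s)\big)\,ds .
\]
By \eqref{eq:llt} and \eqref{eq:logphi}, $\pi_k\le CLk/n\le CL(\log n)/N$.

Under $\Pi_t$, the number of clones has mean $O(N)$ and is within $N^{2/3}$ of its mean w.o.p. Given this number, the sizes are i.i.d., and the conditional mean of $Q_t$ changes by at most $CL(\log n)/N$ per added clone. McDiarmid's bounded differences inequality \cite{Mc} now shows that $Q_t$ is within $N^{-1/4}$ of a constant w.o.p.\ under $\Pi_t$. By \eqref{eq:llt2}, that constant is $\PP(\mathcal A_t)+o(1)$.

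By \eqref{eq:Z1} and Lemma \ref{lem:clone}, at each time in $[t-L/n,t]$ the upward and downward jump rates of $Z_1$ differ from $r_1n$ and $d_1n$ by $o(n)$ in $L^1$. By thinning common Poisson measures, we can couple its increments on this interval to a random walk with these rates, with failure probability $o(1)$. Such a walk never goes below its starting point with probability $1-q=1/b$. Reversing the increments gives
\[
\PP(\mathcal A_t)\le1/b+\delta_L+o(1),
\]
where $\delta_L\to0$ as $L\to\infty$, uniformly on $\mathcal K$. Since $r_1/b=\lambda$, \eqref{eq:mass} and \eqref{eq:cross} yield
\begin{equation}\label{eq:cross2}
\PP\big((\gamma,\bX(\gamma))\in E\big)\le\lambda\int_{\mathcal W}\sum_y\Pi_t(y)g_t(y)\,dt+CR\delta_L+\frac C{R^2}+o(1).
\end{equation}

\paragraph{Step 4: comparison.}
For $t\in\mathcal W$ we have $|\log(M_t/M_t^\circ)|\le CR/(\sqrt N\log n)$. By \eqref{eq:logphi},
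\[
\sum_{k\in\mathcal B}\big(\sqrt{\nu_k^*}-\sqrt{\nu_k^{*\circ}}\big)^2\le\frac{CR^2}{N\log^2n}\sum_k\nu_k^*\Big(1+\frac kM\Big)^2\to0 .
\]
By \eqref{eq:llt2}, Lemma \ref{lem:slice} and \eqref{eq:mass}, we may replace $\lambda\Pi_t$ in \eqref{eq:cross2} by $\lambda^\circ\Pi_t^\circ$ at a cost $o(1)$. By \eqref{eq:llt2} again, $\Pi^\circ_t(y)\le(1+o(1))\PP^\circ(\bX(t)=y)$. Without deaths, any jump from $n-1$ to $n$ is the first, so
\[
\lambda^\circ\int_{\mathcal W}\EE^\circ g_t(\bX(t))\,dt\le\PP^\circ\big((\gamma,\bX(\gamma))\in E\big).
\]
Letting $n\to\infty$, then $L\to\infty$, then $R\to\infty$ proves \eqref{eq:goal}.

Thus both tumors in the theorem have laws of $(\gamma,\bX(\gamma))$ within $o(1)$ of the same law. If they share $(r_0,a)$, we can adjoin the same independent path $Z_0$, by Lemma \ref{lem:pois}. If instead $\alpha\kappa>1$, then $\PP(Z_0(\zeta-1)>0)\le Cn^{1-\alpha\kappa}\to0$. In that case $Z_0(\gamma)=0$ with probability tending to one in both tumors. \qed

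\subsection{Proofs of Corollary \ref{cor} and Theorem \ref{thm:lower}}\label{sec:lower}

Start from a twin tumor, keep $\eta$ and $r_0$, and choose new values $a'$ and $b'$. The quantity $M=we^{\lambda\zeta}$ depends only on $\eta$ and $N$. So the new parameters preserve $N$ and $\zeta$ if
\begin{equation}\label{eq:match}
\alpha'=\alpha-\log_n\frac{a'b'}{ab},\qquad\lambda'=\lambda-\frac1\zeta\log\frac{b'\varpi(\eta,a'/\lambda')}{b\,\varpi(\eta,a/\lambda)}.
\end{equation}
The function $\varpi$ is smooth and positive near every admissible pair. In the cases below, the implicit function theorem therefore solves the second equation for large $n$. The solution is a smooth function of $1/\zeta$ and the other parameters, and equals $\lambda$ at $1/\zeta=0$.

\subsubsection*{Proof of Corollary \ref{cor}}

Here $\eta=\kappa$ and $\varpi(\eta,\eta)=1$. For (a), take $a'=a$ and $b'=r_1'/\lambda>b$. Then $\lambda'<\lambda$, so $\eta<\kappa'<1$ for large $n$. For (b), take $a'=a$ and $b'=1$, so that $\kappa'\to\eta>1$. In both cases $\kappa'-\eta=O(1/\log n)$. For (c), take $a'=-\lambda_0'$ and $b'=1$. Then $\kappa'\to a'/\lambda>\eta>1/\alpha$.

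In each case, for large $n$, the new parameters and their limit are admissible and regular by Theorem \ref{thm:twin}. Together with the original tumor they form a compact set to which Theorem \ref{thm:tv} applies. The statements about lifetimes follow from Theorem \ref{thm:twin}(b). \qed

\subsubsection*{Proof of Theorem \ref{thm:lower}}

Suppose that one of the three errors tends to zero in probability on a set of positive measure. Apply Egorov's theorem to $\EE\min\{1,|\text{error}|\}$. The convergence is then uniform on a compact set $\Theta_1$ of positive measure, which we may take in the interior of a closed box contained in $\Theta$. Choose an open set $O$ with $\Theta_1\subset O\subset\Theta$ and $|O|<\frac32|\Theta_1|$.

For $\delta>0$, let $\psi_n$ be the map on this box defined by \eqref{eq:match} with $a'=a$ and $b'=e^\delta b$. As a function of the parameters, $1/\zeta\to0$ in $C^1$. So $\psi_n$ converges in $C^1$ to the linear map that multiplies $b$ by $e^\delta$. Fix $\delta$ small. For all large $n$, the map $\psi_n$ is injective, $\psi_n(\Theta_1)\subset O$, and $|\psi_n(\Theta_1)|\ge|\Theta_1|$. Hence there is $z_n\in\Theta_1$ with $\psi_n(z_n)\in\Theta_1$.

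By Theorem \ref{thm:tv}, the data at $z_n$ and at $\psi_n(z_n)$ are within $o(1)$ in total variation. But
\[
r_1'-r_1=(e^\delta-1)r_1+o(1),\qquad(\lambda-\lambda')\log n=\frac{\delta\lambda}\alpha+o(1),\qquad(\alpha-\alpha')\log n=\delta .
\]
All three gaps are bounded away from zero. This contradicts uniform convergence on $\Theta_1$. \qed

\end{document}
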